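\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\vt}{v^*}
\newcommand{\vs}{\bar v}
\newcommand{\vst}{\bar v^*}
\newcommand{\va}{\hat v}
\newcommand{\lh}{\hat\ell}

\title{A short proof of the high-confidence bound on value error,\\ with the optimal rollout term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned value function is usually scored against rollout estimates stored at a sample of states. Sajed, Chung and White (2018) gave a high-confidence bound on the distance between this score and the true clipped percentage error. We derive their bound, with a necessary correction, from Hoeffding's inequality and one elementary fact: a relative error of $\epsilon$ in the reference value changes \emph{one plus} the loss by a factor between $1-\epsilon$ and $1+\epsilon$. The correction is at most $2c\epsilon^2$, where $c$ is the clipping level. An explicit Markov decision process shows that the bound as originally printed can fail, and that our rollout term is the smallest possible for every $c$ and $\epsilon$. The proof therefore gives the printed statement for every pair $(c,\epsilon)$ for which it is true. It also gives, unchanged, the simplified bound that the original authors state for their algorithm.
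\end{abstract}

\section{INTRODUCTION}

To compare policy evaluation algorithms, an experimenter has to measure how far their outputs lie from the true value function. In a large state space that function is unavailable. The usual substitute is a table of Monte Carlo estimates, computed from truncated rollouts at randomly chosen states. The reported error is then affected by the choice of states, by the truncation and by the noise in the returns.

\citet{sajed2018} quantified these effects for a percentage error clipped at a level $c$. Suppose that $m$ states are stored, that $K$ value functions are scored, and that truncation and averaging each have relative accuracy $\epsilon$. Their main result (Theorem~1) asserts that, with probability at least $1-\delta$, every reported error is within $\epsilon_m+\Delta_0$ of the true error, where
\begin{equation}\label{eq_printed}
\epsilon_m=\sqrt{\frac{c^2\log(4K/\delta)}{2m}},
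\qquad
\Delta_0=2\epsilon+c\bigl(1-(1+\epsilon)^{-2}\bigr).
\end{equation}
The term $\epsilon_m$ comes directly from Hoeffding's inequality. The work lies in the rollout term $\Delta_0$, because the reference value enters both the numerator and the denominator of a percentage error. Their proof, the only earlier one we know of, introduces a hybrid loss with the estimated value in the numerator and the true value in the denominator. It then uses a triangle inequality for clipped distances and a separate lemma for each of the two substitutions.

Other fields treat relative errors multiplicatively. In round-off analysis, \citet{olver1978} replaced relative error by a logarithmic measure that adds over successive approximations; see also \citet{ziv1982}. The closest idea to ours is the metric of \citet{gehring1979}, which symmetrizes $\log(1+|x-y|/F(y))$, with $F$ the distance to the boundary of a domain. \citet[Theorem~1]{mocanu2024} and \citet[Theorem~3.1]{maji2025} prove its triangle inequality for any positive $1$-Lipschitz $F$. The denominator of the percentage error is such a function. Before clipping, the upper bound in our Lemma~\ref{lem_ratio} is an unsymmetrized form of that triangle inequality, and we do not claim it as new.

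In this paper, we use the multiplicative view to replace the whole analysis of the rollout term by one short lemma. The Hoeffding step is kept from \citet{sajed2018}. The rollout term that results is
\begin{equation}\label{eq_delta}
\Delta=\min\bigl(c,\ (1+c)(1-\rho^2)\bigr),
\qquad\text{where } \rho=\max(0,1-\epsilon).
\end{equation}
This is at most $\Delta_0$ when $c\le 1/2$, but for larger $c$ it can exceed $\Delta_0$ by an amount of order $c\epsilon^2$. No proof can remove the difference: we show that \emph{the printed theorem is false whenever $\Delta_0<\Delta$}. Our Theorem~\ref{thm_main} is thus the original theorem, under the same hypotheses, with the best valid rollout term.

\section{MEASURES OF VALUE ERROR}

We work in the setting of \citet{sajed2018}. Fix a policy in a Markov decision process (MDP) with discount $\gamma$, and let $\vt(s)$ be its expected discounted return from state $s$. Given $c>0$ and $\tau\ge0$, the loss of a prediction $x$ against a reference value $v$ is
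\[
\ell_c(x,v)=\min\left(c,\ \frac{|x-v|}{|v|+\tau}\right).
\]
Let $d$ be a distribution over states, and let $\vs(s_1),\dots,\vs(s_m)$ be stored estimates of $\vt$ at states drawn from $d$. The true error and the reported error of a learned value function $\va$ are
\[
\ell(\va,\vt)=\mathbb E_{S\sim d}\bigl[\ell_c(\va(S),\vt(S))\bigr],
\qquad
\lh(\va,\vs)=\frac1m\sum_{i=1}^m\ell_c(\va(s_i),\vs(s_i)).
\]
The first is the clipped mean absolute percentage value error. We define $\lh(\va,\vt)$ as the same sample average with $\vt$ in place of $\vs$. If $\tau=0$, the values of $\vt$ and $\vs$ are taken to be nonzero, so that these losses are defined.

\section{HIGH-CONFIDENCE BOUND ON VALUE ERROR}

\subsection{OVERVIEW}

The stored values are two steps away from the true ones: truncation turns $\vt$ into $\vst$, and sampling turns $\vst$ into $\vs$ (see Table~\ref{table_notation}). By Lemma~\ref{lem_ratio}, each step changes $1+\ell_c$ by a factor close to one. We multiply the two factors and average over the states.

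\begin{table}[h]
\centering
\caption{Notation}\label{table_notation}
\begin{tabular}{ll}
\toprule
$\vt$ & expected return\\
$\vst$ & expected truncated return\\
$\vs$ & stored estimate of $\vst$, such as the mean of $t$ truncated returns\\
$\va$ & one of the $K$ learned value functions being scored\\
$\epsilon_m$ & state-sampling term, defined in \eqref{eq_printed}\\
$\Delta_0,\ \Delta$ & printed and optimal rollout terms, defined in \eqref{eq_printed} and \eqref{eq_delta}\\
$\rho$ & $\max(0,1-\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

The only outside result we use is the inequality of \citet{hoeffding1963}: if $A$ is the average of $m$ independent random variables with values in $[0,c]$, then $\Pr(|A-\mathbb EA|\ge h)\le2\exp(-2mh^2/c^2)$ for every $h>0$.

\subsection{MAIN RESULT}

Fix $\epsilon>0$ and $\delta\in(0,1)$. The two accuracy conditions are those of \citet{sajed2018}.

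\begin{assumption}\label{ass_one}
At every sampled state, $|\vst(s_i)-\vt(s_i)|\le\epsilon(|\vt(s_i)|+\tau)$.
\end{assumption}

\begin{assumption}\label{ass_two}
With probability at least $1-\delta/2$, all sampled states satisfy\footnote{If $\tau=0$, then \eqref{eq_asstwo} and $\vs(s_i)\ne0$ force $\vst(s_i)\neq0$, so losses against $\vst(s_i)$ are also defined.}
\begin{equation}\label{eq_asstwo}
|\vs(s_i)-\vst(s_i)|\le\epsilon(|\vst(s_i)|+\tau).
\end{equation}
\end{assumption}

As is implicit in the original Hoeffding step, the learned value functions are chosen independently of the sampled states. We therefore regard them as fixed.

\begin{theorem}\label{thm_main}
Draw $s_1,\dots,s_m$ independently from $d$, and let Assumptions~\ref{ass_one} and~\ref{ass_two} hold. Given $K$ learned value functions, with probability at least $1-\delta$ every one of them satisfies
\[
\bigl|\ell(\va,\vt)-\lh(\va,\vs)\bigr|\le\epsilon_m+\Delta .
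\]
\end{theorem}

\begin{proof}
Write $A=\lh(\va,\vt)$ and $B=\lh(\va,\vs)$. For each $\va$, Hoeffding's inequality gives $|\ell(\va,\vt)-A|\le\epsilon_m$ except with probability at most $\delta/(2K)$. By a union bound, with probability at least $1-\delta$ this holds for all $K$ functions and \eqref{eq_asstwo} holds for all $i$.

On that event, apply Lemma~\ref{lem_ratio} below at each $s_i$, first with $(u,v)=(\vst,\vt)$ and then with $(u,v)=(\vs,\vst)$. Chaining the two bounds and averaging over $i$ gives
\[
\rho^2(1+B)\le1+A\le(1+\epsilon)^2(1+B),
\]
or equivalently
\begin{equation}\label{eq_sides}
B-A\le(1+B)(1-\rho^2),
\qquad
A-B\le(1+A)\bigl(1-(1+\epsilon)^{-2}\bigr).
\end{equation}
Since $A,B\in[0,c]$ and $\rho\le(1+\epsilon)^{-1}$, we have $|A-B|\le\Delta$, and the theorem follows.
\end{proof}

\begin{lemma}[Change of Reference Value]\label{lem_ratio}
Suppose that $|u-v|\le\epsilon(|v|+\tau)$, with $|u|+\tau$ and $|v|+\tau$ positive. Then for every real $x$,
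\[
\rho\,\bigl(1+\ell_c(x,u)\bigr)\le1+\ell_c(x,v)\le(1+\epsilon)\bigl(1+\ell_c(x,u)\bigr).
\]
\end{lemma}

\begin{proof}
Let $a=|x-v|/(|v|+\tau)$ and $b=|x-u|/(|u|+\tau)$ be the unclipped losses. Then
\[
(a-b)(|v|+\tau)=\bigl(|x-v|-|x-u|\bigr)+b\,\bigl(|u|-|v|\bigr).
\]
Both differences on the right are at most $|u-v|$ in absolute value. Hence $|a-b|\le\epsilon(1+b)$, so the positive ratio $(1+a)/(1+b)$ lies in $[\rho,1+\epsilon]$. Capping its numerator and denominator at the same level $1+c$ gives a number between that ratio and $1$, which lies in the same interval.
\end{proof}

This completes the proof of the main result. The rest of the paper compares it with the printed statement.

\subsection{RECOVERING THE ORIGINAL BOUNDS}

The inequality printed in \citet[Theorem~1]{sajed2018} is
\begin{equation}\label{eq_original}
\bigl|\ell(\va,\vt)-\lh(\va,\vs)\bigr|\le\epsilon_m+\Delta_0 .
\end{equation}
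For $\epsilon<1$, expanding the definitions gives
\begin{equation}\label{eq_gap}
(1+c)(1-\rho^2)-\Delta_0=\epsilon^2\left(\frac{c\,(2-\epsilon^2)}{(1+\epsilon)^2}-1\right).
\end{equation}
For $\epsilon\ge1$ we have $\Delta=c$ and $\Delta_0\ge2$. In both cases $\Delta\le\Delta_0+2c\epsilon^2$, and $\Delta\le\Delta_0$ if $c\le1/2$.

\begin{corollary}\label{cor_original}
On the event of probability at least $1-\delta$ from the proof of Theorem~\ref{thm_main}, the following hold for each of the $K$ functions $\va$.
\begin{enumerate}
\item[(a)] If $\Delta\le\Delta_0$, then \eqref{eq_original} holds.
\item[(b)] For all $c$ and $\epsilon$, we have $|\ell(\va,\vt)-\lh(\va,\vs)|\le\epsilon_m+2(1+c)\epsilon$.
\item[(c)] For all $c$ and $\epsilon$, we have $\ell(\va,\vt)\le\lh(\va,\vs)+\epsilon_m+\Delta_0$.
\item[(d)] For all $c$ and $\epsilon$, if $\lh(\va,\vs)\le c/(1+\epsilon)$, then \eqref{eq_original} holds.
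\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate. Since $1-(1+\epsilon)^{-2}\le1-\rho^2\le2\epsilon$, part (b) follows from the theorem, and part (c) from the second inequality in \eqref{eq_sides}.

For (d), note that $(1-\rho^2)(1+\epsilon)\le\epsilon(2+\epsilon)$, because the left side is $\epsilon(2+\epsilon-\epsilon^2)$ when $\epsilon\le1$ and $1+\epsilon$ otherwise. The first inequality in \eqref{eq_sides} then gives
\[
B-A\le2\epsilon+c\,\frac{1-\rho^2}{1+\epsilon}\le2\epsilon+c\,\frac{\epsilon(2+\epsilon)}{(1+\epsilon)^2}=\Delta_0,
\]
and (c) supplies the other direction.
\end{proof}

Part (b) is the bound that \citet[Corollary~1]{sajed2018} state for their sampling algorithm. Parts (c) and (d) leave one way for \eqref{eq_original} to fail on this event: the reported error is too high and lies close to the clipping level. The next section shows that this can happen.

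\section{OPTIMALITY OF THE ROLLOUT TERM}

We construct an MDP in which truncation and sampling both shrink the reference value.

\begin{proposition}\label{prop_sharp}
Fix $c,\epsilon>0$, $\tau\ge0$, $\delta,\gamma\in(0,1)$ and positive integers $m,t$. There are an MDP with bounded rewards, a distribution $d$ and a fixed function $\va$ with the following properties. The means of $t$ independent truncated returns per state satisfy Assumptions~\ref{ass_one} and~\ref{ass_two}, and with probability greater than $\delta$,
\[
\lh(\va,\vs)-\ell(\va,\vt)=\Delta .
\]
\end{proposition}

\begin{proof}
Let $r=\max(1-\epsilon,(1+c)^{-1/2})$, so that $0<1-r\le\epsilon$ and $\Delta=(1+c)(1-r^2)$. Choose $N>\tau/r^2$ and put
\[
v=N-\tau,\qquad u=rN-\tau,\qquad w=r^2N-\tau,\qquad x=(1+c)r^2N-\tau .
\]
Then $x\ge v>u>w>0$, and
\begin{equation}\label{eq_example}
v-u\le\epsilon(v+\tau),\qquad u-w\le\epsilon(u+\tau),\qquad
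\ell_c(x,w)=c,\qquad \ell_c(x,v)=c-\Delta .
\end{equation}

Set $p=\min(\delta,1-\delta)/(2mt)$. The MDP has one action. Its states are the interval $[0,1]$, on which $d$ is uniform, two intermediate states and a terminal state. From $[0,1]$, the process moves with probability $1-p$ to the first intermediate state and earns $w$. Otherwise it moves to the second and earns $w+(u-w)/p$. From either intermediate state it terminates with reward $(v-u)/\gamma$. Truncate all rollouts after one step, and let $\va\equiv x$.

On $[0,1]$ we have $\vst=u$ and $\vt=v$, so Assumption~\ref{ass_one} holds by \eqref{eq_example}. With probability at least $1-mtp$, all $mt$ rollouts earn $w$, and then $\vs(s_i)=w$ for every $i$. Since $1-mtp\ge1-\delta/2$, Assumption~\ref{ass_two} holds too. On the same event, the reported error is $c$ and the true error is $c-\Delta$. Finally, $1-mtp\ge(1+\delta)/2>\delta$.
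\end{proof}

Because $\epsilon_m\to0$ as $m\to\infty$, no smaller constant can replace $\Delta$ in Theorem~\ref{thm_main}. Together with Corollary~\ref{cor_original}(a), this shows that \emph{for given $c$ and $\epsilon$, the printed theorem holds for all MDPs and all $m$ if and only if $\Delta\le\Delta_0$}. By \eqref{eq_gap}, it fails for every $c>1/2$ once $\epsilon$ is small enough.

\paragraph{A numerical instance.}
Take $c=2$, $\epsilon=0.1$, $\tau=1$ and $N=100$, which gives $\vt=99$, $\vst=89$ and $\va=242$. Take also $K=1$, $\delta=0.1$ and $m=20000$. With probability at least $0.95$, every stored value is $80$. The reported error is then $162/81=2$, while the true error is $143/100=1.43$. The difference is $0.57$, whereas $\epsilon_m+\Delta_0<0.020+0.548=0.568$.

This instance also locates the gap in the original argument. Lemma~4 of \citet{sajed2018} controls the ratio $(|\vs|+\tau)/(|\vt|+\tau)$ only from above, and here the ratio is $0.81$. The quantity in that lemma equals $2-1.62=0.38$, which exceeds the claimed bound $c(1-(1+\epsilon)^{-2})<0.348$.

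\section{CONCLUSION}

Adding one to the clipped percentage error makes it stable under relative changes of the reference value. A single lemma then handles the numerator, the denominator and the clipping, for both truncation and sampling. With Hoeffding's inequality, it proves the theorem of \citet{sajed2018} with the optimal rollout term, and it leaves their bound $\epsilon_m+2(1+c)\epsilon$ intact.

The optimality is a worst-case statement under the two assumptions, and our example relies on rare, large rewards. A bound that also uses the variance of the returns could be smaller in particular domains.

\end{document}
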